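\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\dbep}{{\sc $d$-Coin Bias Estimation Problem}}

\title{List Complexity in Replicable Learning via Elementary Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dixon, Pavan, Vander Woude, and Vinodchandran proved that estimating the biases of $d$ coins has list complexity exactly $d+1$. We give a short, self-contained proof. The lower bound invokes no fixed point theorem, no covering theorem, and no form of Sperner's lemma. The output probabilities of an algorithm are polynomials in the biases, so we can differentiate them, and the list size is then read off from the rank of a matrix. The same arguments give bounds for certificate complexity and for PAC learning.
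\end{abstract}

\section{Introduction}

An experiment is more convincing when someone else can repeat it and obtain the same result. Learning algorithms rarely pass this test, because a fresh sample usually leads to a different output. {\em List replicability}~\cite{DPVV23,CMY23} asks for something weaker: with high probability, the output should come from a short list of accurate answers that depends only on the unknown distribution.

A single coin already shows that one answer is not enough. Suppose that for each bias $b$, one accurate estimate is returned with probability more than $1/2$. Output probabilities vary continuously with $b$, so this estimate is a locally constant function $f(b)$, and $f'=0$ everywhere. But accuracy forces $\int_0^1 f'=f(1)-f(0)\neq 0$.

For $d$ coins, earlier arguments replace this calculation with a theorem from topology. We show that the calculation itself generalizes. From an algorithm we build an explicit map $f:[0,1]^d\to[0,1]^d$. Lists of size $d$ force $\det Df=0$ everywhere, while accuracy forces $\int\det Df=1$.

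\subsection{Our Results}

\paragraph{Coin biases.}
We reprove the main theorem of~\cite{DPVV23}. Here $\eps$ is the $\ell_\infty$ error and $\delta$ is the failure probability. The formal definitions are in Section~\ref{sec:coins}.

\begin{theorem}\label{thm:main}
Let $d\geq1$, $\eps>0$ and $0<\delta<1$.
\begin{enumerate}
\item[(a)] The \dbep\ has a $(d+1)$-list replicable algorithm that uses $\big\lceil\frac{(d+1)^2}{2\eps^2}\ln\frac{2d}{\delta}\big\rceil$ tosses per coin.
\item[(b)] If $\eps<\frac12$ and $\delta<\frac1{d+1}$, then it has no $d$-list replicable algorithm, whatever the number of tosses.
\end{enumerate}
\end{theorem}

Part (a) matches the sample bound of~\cite{DPVV23}. Part (b) was proved there for $\delta\leq\frac1{d+2}$, and it is false for $\delta>\frac1{d+1}$ (Observation~\ref{obs:sharp}). The complete proof consists of the three lemmas of Section~\ref{sec:lemmas} and two short deductions in Section~\ref{sec:coins}. Beyond calculus and linear algebra, it uses only Hoeffding's inequality.

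\paragraph{Certificates and PAC learning.}
The same lemmas give a certificate of length $\lceil\log_2\frac d\delta\rceil$, the lower bound $\log_2(d+1)$ on that length for small $\delta$, and replicable simulations of non-adaptive statistical queries. They also show that $d$-dimensional thresholds have list complexity exactly $d+1$ under the uniform distribution. These results are due to~\cite{DPVV23} as well, and Theorem~\ref{thm:main} does not depend on them.

\section{Prior and Related Work}\label{sec:prior}

Impagliazzo, Lei, Pitassi, and Sorrell~\cite{ILPS22} formalized replicable learning with shared randomness. The list version is a learning analogue of Goldreich's multi-pseudodeterminism~\cite{Gol19}. It was introduced independently in~\cite{DPVV23} and by Chase, Moran, and Yehudayoff~\cite{CMY23}. Chen, Bastan, Pavan, and Vinodchandran~\cite{CBPV26} recently showed that when the algorithm may choose which coin to toss next, the optimal total number of tosses for list size $d+1$ is $\widetilde\Theta(d^2/\eps^2)$. We do not reprove that refinement.

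The algorithm of~\cite{DPVV23} rounds with a secluded tiling by unit cubes, constructed in~\cite{VDPRV22}. An earlier rounding method of Hoza and Klivans~\cite{HK18} selects one of $d+1$ shifted grids by the pigeonhole principle, and~\cite{VDPRV22} shows that it too yields a secluded partition. Our proof of part (a) is the Hoza--Klivans argument applied directly, and we claim no new idea for it. Choosing the shift at random, as we do for certificates, goes back to Saks and Zhou~\cite{SZ99}.

Our contribution is the proof of part (b). The proof in~\cite{DPVV23} colors each bias vector by a likely output, applies a cubical Sperner/KKM lemma derived from~\cite{DPS02,VDPRV22}, and finishes with a total variation estimate. Related lower bounds for concept classes use the Poincar\'e--Miranda theorem~\cite{CMY23}, or apply a covering theorem to the open sets on which the various outputs are likely~\cite{CCMY24,BHHLT26}. Adapted to coins, the last approach gives the shortest earlier route that we know: a brief reduction to Lebesgue's covering theorem. However, that theorem contains the whole difficulty. Its usual proofs pass through Brouwer's theorem, or through a triangulation, Sperner's parity count and a compactness argument. Our proof keeps a reduction of the same length and replaces everything after it with two direct computations.

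Both computations have classical sources. Lemma~\ref{lem:jacobian} is a version for the cube of the Jacobian identity behind the analytic proofs of Brouwer's theorem~\cite{DS58,Lax99}. Mawhin~\cite{Maw20} surveys such proofs, also for the Poincar\'e--Miranda theorem, and Ivanov~\cite{Iva09} explains that they, like Sperner's count, are cohomological at heart. Lemma~\ref{lem:corners} is a polynomial form of the cubical KKM lemma, and the weighted average in its proof is the standard map to the nerve of a cover~\cite{HW41}. The closest use of that map in replicability is by Blondal, Hatami, Hatami, Lalov, and Tretiak~\cite{BHHLT26}. They prove such a map surjective with the Borsuk--Ulam theorem and then show that its image has measure zero. What we add is the observation that a coin algorithm supplies a differentiable map by an explicit formula. The Jacobian identity applies to it as it stands, and a rank count at one point ends the proof. No approximation, retraction, fixed point or surjectivity statement is needed in between.

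\section{Primary Lemmas}\label{sec:lemmas}

We write $Q=[0,1]^d$ and call the points of $\{0,1\}^d$ {\em corners}. The matrix of partial derivatives of a map $f$ is $Df=(\partial_jf_i)_{i,j}$.

\subsection{Rounding with Shifted Grids}

Fix $\eps>0$ and an integer $m\geq1$. For $r\in\{0,\dots,m-1\}$, the {\em $r$-cuts} are the numbers $2\eps(z+r/m)$ with $z\in\Z$. They divide $\R$ into half-open intervals of length $2\eps$. For $x\in\R^d$, let $R_r(x)$ be obtained by moving each coordinate to the midpoint of its interval, so that $\norm{R_r(x)-x}_\infty\leq\eps$. Call $r$ {\em safe for $x$} if every coordinate of $x$ is at distance at least $\eps/m$ from all $r$-cuts.

\begin{lemma}[after \cite{HK18}]\label{lem:round}
For each $x\in\R^d$, at most $d$ values of $r$ are unsafe. If $r$ is safe for $x$ and $\norm{x-y}_\infty<\eps/m$, then $R_r(x)=R_r(y)$.
\end{lemma}

\begin{proof}
The cuts are the multiples of $2\eps/m$, and each belongs to exactly one $r$. The open interval of radius $\eps/m$ around $x_i$ contains at most one of them, so each coordinate rules out at most one $r$. If $r$ is safe, this interval contains $x_i$ and $y_i$ but no $r$-cut.
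\end{proof}

\subsection{An Integral Identity}

\begin{lemma}\label{lem:jacobian}
Let $f=(f_1,\dots,f_d)$ be twice continuously differentiable on a neighborhood of $Q$. Suppose that $f_i(x)=x_i$ whenever $x\in Q$ and $x_i\in\{0,1\}$. Then $\int_Q\det Df=1$.
\end{lemma}

\begin{proof}
We use induction on $d$. The case $d=1$ is the fundamental theorem of calculus. For $d\geq2$ and a permutation $\pi$ of $\{1,\dots,d\}$, let $g_\pi=f_d\prod_{i<d}\partial_{\pi(i)}f_i$. Then
\begin{equation}\label{eq:div}
\det Df=\sum_\pi\sgn(\pi)\,\partial_{\pi(d)}\,g_\pi .
\end{equation}
To see this, expand the right side by the product rule. The terms in which $f_d$ is differentiated add up to $\det Df$. Every other term contains a second derivative $\partial_{\pi(d)}\partial_{\pi(i)}f_i$, and it cancels against the term obtained by exchanging the values $\pi(i)$ and $\pi(d)$.

Now integrate the term of~\eqref{eq:div} indexed by $\pi$, starting with the variable $x_j$, where $j=\pi(d)$. This leaves the difference between the values of $g_\pi$ on the faces $x_j=1$ and $x_j=0$.
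\begin{itemize}
\item If $j<d$, then $g_\pi$ has the factor $\partial_{\pi(j)}f_j$, and $\pi(j)\neq j$. This is a derivative along the two faces, on each of which $f_j$ is constant. So the term contributes $0$.
\item If $j=d$, then $f_d$ equals $1$ on the first face and $0$ on the second. So the difference is $\prod_{i<d}\partial_{\pi(i)}f_i$, evaluated at $x_d=1$.
\end{itemize}
Summing over $\pi$ gives $\int_Q\det Df=\int_{[0,1]^{d-1}}\det D\tilde f$, where $\tilde f(y)=(f_1(y,1),\dots,f_{d-1}(y,1))$. The map $\tilde f$ satisfies the hypothesis in dimension $d-1$, so this integral is $1$.
\end{proof}

\subsection{Counting Corners}

A corner $c$ {\em agrees with} a point $b\in Q$ if $c_i=b_i$ whenever $b_i\in\{0,1\}$.

\begin{lemma}\label{lem:corners}
For each corner $c$, let $q_c$ be a real polynomial in $d$ variables, and let $H(b)=\{c: q_c(b)>0\}$. Suppose that for every $b\in Q$, the set $H(b)$ is nonempty and all its members agree with $b$. Then $|H(b)|\geq d+1$ for some $b\in Q$.
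\end{lemma}

\begin{proof}
Define
\[
w_c=\max(q_c,0)^3,\qquad W=\sum_c w_c,\qquad f=\frac1W\sum_c w_c\,c .
\]
Each $w_c$ is twice continuously differentiable, and $W>0$ on a neighborhood of $Q$. For $b\in Q$, the point $f(b)$ is a weighted average of corners that agree with $b$, so $f_i(b)=b_i$ whenever $b_i\in\{0,1\}$. By Lemma~\ref{lem:jacobian}, there is a point $b\in Q$ with $\det Df(b)\neq0$.

If $c\notin H(b)$, then $w_c$ and its gradient vanish at $b$. The quotient rule and the definition of $f$ therefore give
\[
\partial_jf(b)=\frac1{W(b)}\sum_{c\in H(b)}\partial_jw_c(b)\,\big(c-f(b)\big)
\qquad\text{and}\qquad
0=\sum_{c\in H(b)}w_c(b)\,\big(c-f(b)\big).
\]
By the first equation, the vectors $c-f(b)$ with $c\in H(b)$ span $\R^d$. By the second, they are linearly dependent. Hence there are at least $d+1$ of them.
\end{proof}

\section{Replicability of Estimating Coin Biases}\label{sec:coins}

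In the \dbep, a possibly randomized algorithm $A$ is given $\eps$, $\delta$, and $n$ independent tosses of each of $d$ coins. It returns an estimate in $\R^d$ of the unknown bias vector $b\in Q$. The sample complexity $n$ may depend on $d$, $\eps$ and $\delta$, but not on $b$. An estimate $v$ is {\em accurate} if $\norm{v-b}_\infty\leq\eps$.

\begin{definition}[\cite{DPVV23}]
The algorithm $A$ is {\em $k$-list replicable} if every $b\in Q$ has a set $L_b$ of at most $k$ accurate estimates with $\Pr_b[A\in L_b]\geq1-\delta$.
\end{definition}

\begin{definition}[\cite{DPVV23}]
Let $A$ take an additional input $r\in\{0,1\}^\ell$. It is {\em $\ell$-certificate replicable} if for every $b\in Q$, at least a $1-\delta$ fraction of the strings $r$ have an accurate estimate $v_r$ with $\Pr_b[A(r)=v_r]\geq1-\delta$.
\end{definition}

\subsection{Replicable Algorithms}

Hoeffding's inequality~\cite{Hoe63} says that the average of $n$ independent $[0,1]$-valued variables differs from its mean by $t$ or more with probability at most $2e^{-2nt^2}$. Let $a$ be the vector of empirical biases. By a union bound,
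\begin{equation}\label{eq:hoeffding}
n\geq\frac{m^2}{2\eps^2}\ln\frac{2d}\delta
\qquad\Longrightarrow\qquad
\Pr\big[\norm{a-b}_\infty<\eps/m\big]\geq1-\delta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $m=d+1$. The algorithm finds the least $r$ that is safe for $a$, which exists by Lemma~\ref{lem:round}, and returns $R_r(a)$. By~\eqref{eq:hoeffding} and the same lemma, $R_r(a)=R_r(b)$ with probability at least $1-\delta$. So $L_b=\{R_0(b),\dots,R_d(b)\}$ is the required list.
\end{proof}

The rounding takes $O(d^2)$ arithmetic operations. If outputs must lie in $Q$, clipping each coordinate to $[0,1]$ increases neither the error nor the list size. For certificates, we use the lemma with the roles of $a$ and $b$ exchanged.

\begin{theorem}\label{thm:cert}
The \dbep\ has a $\lceil\log_2\frac d\delta\rceil$-certificate replicable algorithm that uses $O\big(\frac{d^2}{\eps^2\delta^2}\log\frac{2d}\delta\big)$ tosses per coin.\footnote{In the April 2023 version of~\cite{DPVV23}, the logarithmic factor appears in the statement for statistical queries but not in the one for coins. The estimation step there incurs it in both cases, and we do not claim the bound without it.}
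\end{theorem}

\begin{proof}
Take $\ell=\lceil\log_2\frac d\delta\rceil$ and $m=2^\ell<2d/\delta$. Read the certificate as a number $r\in\{0,\dots,m-1\}$ and return $R_r(a)$. At most a $d/m\leq\delta$ fraction of the values $r$ are unsafe for $b$. For each of the others, the output is $R_r(b)$ with probability at least $1-\delta$, by~\eqref{eq:hoeffding} and Lemma~\ref{lem:round}.
\end{proof}

\subsection{An Impossibility Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose that $A$ is $d$-list replicable, with lists $L_b$. For $v\in\R^d$, let $\kappa(v)$ be the corner whose $i$th coordinate is $1$ exactly when $v_i>\frac12$. Since $\eps<\frac12$, every corner in $\kappa(L_b)$ agrees with $b$.

Let $p_c(b)=\Pr_b[\kappa(A)=c]$. This is a polynomial in $b$: if $s$ ranges over the outcomes of the $nd$ tosses and $s_i$ is the number of heads of coin $i$, then
\[
p_c(b)=\sum_s\Pr[\kappa(A(s))=c]\ \prod_{i=1}^d b_i^{s_i}(1-b_i)^{n-s_i}.
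\]
The set $\kappa(L_b)$ has at most $d$ corners and total probability at least $1-\delta>d\delta$. So some corner in it has $p_c(b)>\delta$, while every corner outside it has $p_c(b)\leq\delta$. For the polynomials $q_c=p_c-\delta$, this says that $\emptyset\neq H(b)\subseteq\kappa(L_b)$ for all $b\in Q$. Lemma~\ref{lem:corners} now gives a point $b$ with $d+1\leq|H(b)|\leq|L_b|\leq d$, a contradiction.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. A bound on certificates follows at once. Running an $\ell$-certificate replicable algorithm on a random $r$ gives a $2^\ell$-list replicable algorithm with failure probability at most $2\delta$. Hence $\ell\geq\log_2(d+1)$ whenever $\eps<\frac12$ and $\delta<\frac1{2(d+1)}$.

We also check that the constant $\frac1{d+1}$ cannot be increased.

\begin{observation}\label{obs:sharp}
If $\delta>\frac1{d+1}$, then the \dbep\ has a $d$-list replicable algorithm.
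\end{observation}

\begin{proof}
Draw $u$ uniformly from $[0,1)$ and return $F_u(a)$, where $F_u(x)_i=\eps\lfloor x_i/\eps+u\rfloor$. As $u$ grows, each coordinate of $F_u(b)$ changes at most once. So $F_u(b)$ takes at most $d+1$ values, all accurate, and the $d$ likeliest have total probability at least $\frac d{d+1}$. Moreover, $F_u(a)\neq F_u(b)$ with probability at most $\mathbb{E}\norm{a-b}_1/\eps\leq d/(2\eps\sqrt n)$. For large $n$, this is less than $\delta-\frac1{d+1}$.
\end{proof}

\section{Replicability in the PAC Model}

A PAC learner receives $n$ independent examples $(x,h^*(x))$, where $h^*$ is an unknown Boolean function from a known class. A hypothesis $h$ is {\em accurate} if $e(h,h^*)=\Pr_x[h(x)\neq h^*(x)]\leq\eps$. With this meaning of accuracy, list and certificate replicability are defined as in Section~\ref{sec:coins}. As usual, a learner's prediction is assumed measurable in the sample, the internal randomness and the test point.

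A {\em statistical query} of tolerance $\nu$ names a $[0,1]$-valued function $\phi$ and receives a number within $\nu$ of $\mathbb{E}\,\phi(x,h^*(x))$. For $t\in Q$, the {\em threshold} $h_t:Q\to\{0,1\}$ is the indicator function of $\prod_i[0,t_i]$. Under the uniform distribution, $e(h_s,h_t)\leq\norm{s-t}_1$.

\subsection{Replicable Algorithms}

\begin{theorem}\label{thm:sq}
Suppose that a class is learned by a deterministic algorithm making $d$ non-adaptive statistical queries of tolerance $\nu$. Then it has a $(d+1)$-list replicable learner that uses $O\big(\frac{d^2}{\nu^2}\log\frac{2d}\delta\big)$ examples, and a $\lceil\log_2\frac d\delta\rceil$-certificate replicable learner that uses $O\big(\frac{d^2}{\nu^2\delta^2}\log\frac{2d}\delta\big)$ examples.
\end{theorem}

\begin{proof}
Let $b$ and $a$ be the vectors of true and empirical means of the queries. Inequality~\eqref{eq:hoeffding} needs no independence between coordinates. So we may round $a$ as in Theorem~\ref{thm:main}(a) or Theorem~\ref{thm:cert}, with $\nu$ in place of $\eps$, and answer the queries with the result. Each answer vector within $\nu$ of $b$ determines one accurate hypothesis.
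\end{proof}

\begin{theorem}
Under the uniform distribution on $Q$, thresholds have a $(d+1)$-list replicable learner.
\end{theorem}

\begin{proof}
The $d$ queries $\phi_i(x,y)=x_iy$ have means $\mu_i(t)=t_iV(t)/2$, where $V(t)=\prod_jt_j$. Since $\prod_i2\mu_i(t)=V(t)^{d+1}$, the equality $\mu(s)=\mu(t)$ implies that $s=t$ or $V(s)=V(t)=0$. In both cases $e(h_s,h_t)=0$. The pairs $(s,t)$ with $e(h_s,h_t)\geq\eps$ form a compact set, so for some $\nu>0$ they all satisfy $\norm{\mu(s)-\mu(t)}_\infty>2\nu$. Given answers $v$ of tolerance $\nu$, return $h_s$ for the lexicographically first $s\in Q$ with $\norm{\mu(s)-v}_\infty\leq\nu$. This hypothesis is accurate, and Theorem~\ref{thm:sq} applies.
\end{proof}

\subsection{An Impossibility Result for Thresholds}

\begin{theorem}
Let $\eps\leq\frac1{8d}$ and $\delta<\frac1{d+1}$. Under the uniform distribution on $Q$, thresholds have no $d$-list replicable learner, even if its hypotheses need not be thresholds.
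\end{theorem}

\begin{proof}
Suppose that $A$ is such a learner. Let $\alpha=1-\frac1{2d}$. To each $b\in Q$ assign the target $h_t$ with $t_i=\alpha+(1-\alpha)b_i$, and let $L_b$ be its list. The box
\[
B_i=\{x\in Q:\ x_i>\alpha,\ \text{and}\ x_j\leq\alpha\ \text{for all}\ j\neq i\}
\]
has volume $\frac{\alpha^{d-1}}{2d}\geq\frac1{2d}\big(1-\frac{d-1}{2d}\big)>2\eps$. If $b_i\in\{0,1\}$, then the target equals $b_i$ throughout $B_i$. For a hypothesis $h$, let $\kappa(h)$ be the corner whose $i$th coordinate is $1$ exactly when $h=1$ on more than half of $B_i$. Then every corner in $\kappa(L_b)$ agrees with $b$.

Let $p_c(b)=\Pr_b[\kappa(A)=c]$. Running $A$ for two targets with the same unlabeled points and the same randomness shows that $|p_c(b)-p_c(b')|\leq n\norm{b-b'}_1$. So $p_c$ is continuous, and by Weierstrass's theorem it is a uniform limit of polynomials on $Q$. Since $\delta<\frac{1-\delta}d$, there are polynomials $q_c$ with
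\[
p_c-\tfrac{1-\delta}d<q_c<p_c-\delta\qquad\text{on }Q.
\]
Some corner in $\kappa(L_b)$ has $p_c(b)\geq\frac{1-\delta}d$, and every corner outside it has $p_c(b)\leq\delta$. Thus $\emptyset\neq H(b)\subseteq\kappa(L_b)$ for all $b\in Q$, which contradicts Lemma~\ref{lem:corners}.
\end{proof}

\section{Conclusions}

Each half of the bound $d+1$ comes from a simple count. For the algorithm, $d$ coordinates cannot spoil $d+1$ shifts. For the lower bound, vectors that span $\R^d$ and are linearly dependent must number at least $d+1$. We used only the fact that $\det Df$ is nonzero somewhere. Can the exact value of its integral, combined with bounds on the derivatives of the output probabilities, also give the sample complexity lower bounds of~\cite{CBPV26}?

\end{document}
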